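\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\Jd}{J^{\rm del}}
\newcommand{\Jp}{J^{\rm pc}}
\newcommand{\Jc}{J^{\rm cen}}

\begin{document}

\title{\bf Centralized Versus Decentralized Team Games under Feedback Delay:
No Convergence Rate Uniform in the Initial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under standard Lipschitz conditions, a fully informed controller of a diffusion
loses $O(n^{-1/4})$ by using feedback only $n$ times, whatever the initial state.
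For teams with decentralized noiseless information, Charalambous and Ahmed use
the same approximation in qualitative form. We show that it cannot be given a
rate in their setting.

Our example has two decision makers, linear dynamics with additive nondegenerate
noise, compact convex action spaces, and a running cost that is affine in each
action. Only the law of the initial state varies, and this law is discrete and
correlated across subsystems. For each accuracy there is a constant $C$ such
that, for every $n\geq2$, some law with at most $n^C$ atoms has the following
property. With at most $Cn$ rounds of feedback the team nearly attains the
centralized optimum. With $n$ rounds, or with delay $1/n$, it gains almost
nothing, even if its actions may switch arbitrarily fast. Conversely, in this
system a delay $h$ costs $O(\sqrt M\,h^{1/9})$ for laws with $M$ atoms in a fixed
bounded set. The worst-case tolerable delay is therefore exponentially small in
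the number of bits of initial information, and for a fixed countable law the
convergence can be arbitrarily slow. For nonanticipative information and bounded
Lipschitz data, the loss is $O(\sqrt h)$ if the diffusion is uncontrolled, and
can vanish arbitrarily slowly if it is controlled.
\end{abstract}

\noindent{\bf Index Terms.} Team Optimality, Stochastic Differential Systems,
Noiseless Information Structures, Feedback Delay, Lower Bounds.

\section{Introduction}

A feedback law designed in continuous time is implemented with finitely many
updates and with some latency. For centralized decision making the effect of
finitely many updates is well understood. Suppose the coefficients are bounded,
Lipschitz in the state and $\frac12$-H\"older in time. Then a fully informed
controller who revises the action only $n$ times loses at most $Cn^{-1/4}$,
uniformly in the initial state. Krylov \cite{krylov} proved this with exponent
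$1/6$, and Jakobsen, Picarelli and Reisinger \cite{jpr} obtained $1/4$.

Charalambous and Ahmed \cite{ca} carry the classical methods over to teams with
decentralized noiseless information, and take the view that decentralization does
not restrict their use. They derive a minimum principle for nonanticipative
strategies and pass to feedback strategies by a density argument
\cite[Theorems~4 and~5]{ca}. Following Bensoussan \cite{bensoussan}, they replace
a strategy by one that is constant on each cell of a time grid and uses only data
from earlier cells. No rate is given. Pradhan and Y\"uksel \cite{py} later
established asymptotic optimality of time discretization for two classes of
decentralized diffusions, and \cite{dpy} treats finite models for one partially
informed controller. For structured linear-quadratic-Gaussian teams, the cost of
processing delays is computed in \cite{kl}. We know of no published lower bound
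that rules out a rate for teams.

We prove that no rate exists under the hypotheses of \cite{ca}. The obstruction
is latency itself. It remains when the decision makers (DMs) may vary their
actions arbitrarily fast between updates, and receive the whole past of the
observation at each update.\\

\noindent{\bf The Team Game}\\

Two DMs each observe a private state and a common state $y$, which the first DM
steers by $dy=\gamma a_t\,dt+dW$ with $|a_t|\leq1$. All other states are Brownian
motions with correlated initial values. Write $J^*$ for the optimal pay-off,
$\Jd_h$ for the optimal pay-off when $y$ is seen with delay $h$, and $J_n$ for the
optimal pay-off with $n$ rounds of feedback. The results are the following.

\begin{description}
\item[(a)] {\bf Lower bound} (Theorem~\ref{main}). Given $\veps>0$, one can fix
$\gamma$, a bound on the initial state and a constant $C$ with this property. For
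each $n\geq2$, some initial law with at most $n^C$ atoms has centralized optimum
$-1$, and
\[
J^*\leq J_{n'}\leq-1+\veps\ \text{ for some } n'\leq Cn,
\qquad \Jd_{1/n}\geq J_n\geq-\veps .
\]
\item[(b)] {\bf Upper bound} (Theorem~\ref{upper}). In the same system,
$\Jd_h-J^*=O(\sqrt M\,h^{1/9})$ for initial laws with $M$ atoms. So the polynomial
size in (a) is best possible, up to the exponent.
\item[(c)] {\bf Slow convergence} (Corollary~\ref{slow}). For a single countably
supported initial law, $\Jd_h-J^*$ tends to zero with $h$, but can do so more
slowly than any prescribed function.
\item[(d)] {\bf Nonanticipative information} (Theorem~\ref{nis}). Suppose the
information does not depend on the actions and the data are bounded and
Lipschitz. Then the loss is $O(\sqrt h)$ for any number of DMs if the diffusion is
uncontrolled. If the diffusion is controlled, two DMs suffice to exclude every
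rate.
\end{description}
\ \\
\noindent{\bf Method and Its Sources}\\

We first show that two DMs with small fixed action spaces can simulate one
controller with an arbitrary finite menu of experiments. The second DM audits the
first, through the clause-versus-variable game of \cite{frs} applied to a
probabilistically checkable proof of proximity \cite{bghsv,dr,dinur}. For the
related complexity theory of finite teams see \cite{bernstein}. In our setting the
audited DM can signal to the auditor, but this changes the probability measure
only by a density with bounded moments.

We then construct a menu on which progress requires many rounds. Many very weak
measurements yield a guess that is correlated with the truth at the scale of the
central limit theorem. This idea comes from query complexity \cite{glss,bb}, where
the measurements can be made in parallel. We arrange them along a binary tree, so
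that each must wait for the previous outcome. Trees are the standard way to
separate sequential from nonsequential complexity \cite{rst}, and noisy paths in
trees are used in \cite{gkr} to separate information from communication. The
analogous question of how many rounds approximate information complexity is
studied in \cite{bs}. The upper bound combines the common information approach
\cite{nmt} with Krylov's smoothing argument.

Section~\ref{form} defines the game, and Section~\ref{sim} proves the simulation
theorem. Sections~\ref{low} and~\ref{up} contain the bounds for feedback
information, and Section~\ref{nonant} those for nonanticipative information.

\section{Team Games with Delayed Feedback}
\label{form}

The time horizon is $[0,1]$. For a function $F$ on a finite set, $\la F\ra$ denotes
its uniform average.

\subsection{System and Pay-off Functional}

The state is $x=(y,x^1,x^2,B)\in\R^3\times\R^{3\times3}$. The actions are
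\[
u^1=(a,b)\in[-1,1]^2,\qquad u^2=w\in\{w\in[0,1]^3:w_1+w_2+w_3=1\}.
\]
Let $W^0,W^1,W^2$ and the entries of the matrix $W^3$ be independent standard
Brownian motions, independent of $x(0)$. For a gain $\gamma>0$ the system is
\begin{equation}
dy=\gamma a_t\,dt+dW^0,\qquad dx^1=dW^1,\qquad dx^2=dW^2,\qquad dB=dW^3 .
\label{sys}
\end{equation}
DM $i$ observes $(x^i,y)$ without noise. The team minimizes
\begin{equation}
J(u)=\E\int_0^1\ell(x(t),u_t)\,dt,\qquad
\ell(x,u)=\sum_{\kappa=1}^3w_\kappa\,(B_{\kappa1}+B_{\kappa2}\,a+B_{\kappa3}\,b).
\label{pay}
\end{equation}
Let ${\cal P}_K$ be the set of countably supported initial laws under which
$y(0)=0$, $x^1(0),x^2(0)\in[0,1]$, and each row of $B(0)$ has $\ell^1$ norm at most
$K$. Then $|\ell(x(0),u)|\leq K$. These data satisfy Assumptions~1--4 of \cite{ca},
including the nondegeneracy condition (E1).

\subsection{Admissible Strategies}

A strategy is a pair of Borel nonanticipative functionals $u^i_t=u^i(t,x^i,y)$.
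The closed loop is defined by Girsanov's theorem, as in \cite{cgirsanov}. Under a
reference measure $\Pp_0$, the process $x-x(0)$ is a Brownian motion independent of
$x(0)$. The controlled law has density $\Lambda_1$, where
\[
\Lambda_t=\exp\Big(\gamma\int_0^ta_s\,dy(s)-\frac{\gamma^2}2\int_0^ta_s^2\,ds\Big).
\]
Since $|a|\leq1$, we have, also conditionally on $x(0)$,
\begin{equation}
\E_0\Lambda_t=1,\qquad\E_0\Lambda_t^2\leq e^{\gamma^2},\qquad
\E_0\Lambda_t^{-1}\leq e^{\gamma^2}.
\label{mom}
\end{equation}

\begin{problem}[Team optimality with restricted feedback]
\label{p1}
Let $J^*$ be the infimum of $J$ over all strategies. Compare it with the following
infima.
\begin{itemize}
\item $\Jd_h$, over strategies with {\em delay} $h$. Here $u_t$ depends on $y$ only
through its path on $[0,(t-h)^+]$.
\item $J_n$, over {\em $n$-round} strategies. Here, for some deterministic times
$0=t_0<\dots<t_n=1$ and all $t\in[t_k,t_{k+1})$, $u_t$ depends on $y$ only through
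its path on $[0,t_k]$. The dependence on $t$ is unrestricted.
\item $\Jp_n$, over {\em piecewise constant} strategies. These are the $n$-round
strategies with $t_k=k/n$ that are constant on each $[t_k,t_{k+1})$.
\item $\Jc$, over {\em centralized} strategies, where both DMs observe
$(x^1,x^2,y)$.
\end{itemize}
\end{problem}

In the first three classes, (\ref{sys}) has a unique strong solution, built
interval by interval, and its law is the one just defined. The coefficients are
affine in each DM's action. A relaxed strategy in the sense of \cite{ca} therefore
has the same effect as its barycenter, and all results apply to relaxed
strategies as well.

Call a strategy {\em reduced} if $u^i$ depends on $x^i$ only through $x^i(0)$.

\begin{lemma}
\label{red}
Let the initial law belong to ${\cal P}_K$.
\begin{description}
\item[(1)] Every strategy, centralized or not, satisfies
\begin{equation}
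J(u)=\E_0\int_0^1\Lambda_t\,\ell(x(0),u_t)\,dt .
\label{ref}
\end{equation}
The infima $J^*,\Jd_h,J_n,\Jp_n$ may be taken over reduced strategies.
\item[(2)] $J^*\leq J_n\leq\Jp_n$, and $J_n\leq\Jd_h$ whenever $h\geq1/n$.
\item[(3)] $\Jd_h\leq\Jp_n+2Knh$ for all $n$ and $h$.
\end{description}
\end{lemma}

\begin{proof}
(1) Under $\Pp_0$, the increment $B(t)-B(0)$ is centered and independent of
$(\Lambda_t,u_t)$. This gives (\ref{ref}). The pair $(W^1,W^2)$ is independent of
$(x(0),y)$. Conditioning on it writes $J(u)$ as an average of pay-offs of reduced
strategies of the same class.

(2) If $h\geq1/n$, a strategy with delay $h$ is an $n$-round strategy on the
uniform grid. The other inequalities are inclusions of classes.

(3) Take a reduced piecewise constant strategy. After each of its $n$ intervals
insert a pause of length $h$, during which a fixed action with $a=0$ is played.
Feed the strategy the concatenated increments of $y$ over the active intervals.
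The result has delay $h$, and on $[0,1+nh]$ the active intervals contribute exactly
the original pay-off. The pauses, and the truncation at time $1$, each change the
pay-off by at most $Knh$.
\end{proof}

The conditioning in (1) also shows that independent common randomness does not
lower these infima.

\section{Simulation of Centralized Search by a Team}
\label{sim}

\begin{problem}[Centralized search]
\label{p2}
We are given a finite set $\Xi$ and two nonempty finite families of functions
$\Xi\to\{\pm1\}$, the {\em probes} $\phi_j$ and the {\em guesses} $g_{\bf z}$. An
unobserved point $\xi$ is uniform on $\Xi$. A policy selects $(j_t,{\bf z}_t)$ as a
Borel nonanticipative functional of $y$, where
$dy=\gamma\phi_{j_t}(\xi)\,dt+dW^0$ and $y(0)=0$. Its score is
\[
S=\int_0^1\Pp\{g_{{\bf z}_t}(\xi)=1\}\,dt .
\]
\end{problem}

Policies with $n$ rounds and piecewise constant policies are defined as in
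Problem~\ref{p1}. Identify $+1$ with ``true''. The search problem has
{\em description size} $s$ if the pairs $(j,{\bf z})$ have binary codes of a common
length at most $|\Xi|$, and some Boolean circuit of size at most $s$, inputs
included, accepts exactly the strings
\begin{equation}
\big((\phi_j(\xi))_{\xi\in\Xi},\ (g_{\bf z}(\xi))_{\xi\in\Xi},\
\text{code of }(j,{\bf z})\big).
\label{strings}
\end{equation}

We use one deep external result, the existence of assignment testers of
polynomial size, also called proofs of proximity \cite{bghsv,dr}. The version with
rejection probability proportional to distance is in \cite[Section~9]{dinur}.

\begin{theorem}[Assignment testers]
\label{pcpp}
There are absolute constants $c_0\in(0,1]$ and $C_0\geq1$ with the following
property. For every satisfiable circuit of size $s\geq2$ there is a list of at most
$s^{C_0}$ clauses, each a disjunction of three literals in the input variables and
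additional variables, such that:
\begin{description}
\item[(1)] every accepted input extends to an assignment satisfying all clauses;
\item[(2)] if an assignment violates a fraction $\nu$ of the clauses, then its input
part differs from some accepted input in at most a fraction $\nu/c_0$ of the
positions.
\end{description}
\end{theorem}

The cited statements use constraints on boundedly many bits. Replacing each
constraint by a fixed number of clauses, with new variables and repetitions
allowed, gives the form above.

\begin{theorem}[Simulation]
\label{emu}
For all $\gamma,\veps>0$ there is $K$ with the following property. For every search
problem of description size $s$ there is a law in ${\cal P}_K$, with at most
$10s^{C_0}$ atoms, for which:
\begin{description}
\item[(1)] $\Jc=-1$;
\item[(2)] $\Jp_n\leq-S$ whenever a piecewise constant policy with $n$ intervals has
score $S$;
\item[(3)] for every reduced $n$-round strategy $u$, some $n$-round policy has score
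$S$ with $J(u)\geq-S-\veps$.
\end{description}
\end{theorem}

\begin{proof}
{\em The initial law.} Apply Theorem~\ref{pcpp} to the circuit accepting
(\ref{strings}). Name the first $2|\Xi|$ input variables ${\sf a}_\xi,{\sf b}_\xi$
and call them {\em main}. Call all remaining variables {\em auxiliary}. A
{\em random clause} is, with probability $\frac12$, a uniform member of the list.
Otherwise it is the tautology ${\sf x}\vee\neg{\sf x}\vee{\sf x}$ for a uniform main
variable ${\sf x}$.

We assign distinct labels in $[0,1]$ to the points of $\Xi$, the auxiliary
variables, the clauses and a blank symbol. Let $K\geq2$. The initial state is
drawn from one of two branches, each with probability $\frac12$.

\begin{itemize}
\item {\em Search.} The value $x^1(0)$ is a uniform $\xi\in\Xi$, the value $x^2(0)$ is
blank, and every row of $B(0)$ is $(-1,0,-1)$. Thus $\ell(x(0),u)=-(1+b)$.
\item {\em Audit.} The value $x^2(0)$ is a random clause, and $\kappa$ is uniform on
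$\{1,2,3\}$. If the variable in position $\kappa$ is ${\sf a}_\xi$ or ${\sf b}_\xi$,
then $x^1(0)=\xi$. Otherwise $x^1(0)$ is that auxiliary variable. Let
$\beta=\pm(1,0)$ if the variable is some ${\sf a}_\xi$, and $\beta=\pm(0,1)$
otherwise, with the minus sign for a negated literal. Row $\kappa$ of $B(0)$ is
$\frac K2(1,-\beta)$ and the other rows vanish. Thus
\[
\ell(x(0),u)=\tfrac K2\,c,\qquad c=w_\kappa\,(1-\beta\cdot u^1)\in[0,2].
\]
\end{itemize}
There are at most $|\Xi|+3(s^{C_0}+2|\Xi|)\leq10s^{C_0}$ atoms.

At given $(t,y)$, a reduced strategy of DM~1 assigns a value in $[-1,1]$ to every
variable. It gives $({\sf a}_\xi,{\sf b}_\xi)$ the action $(a_t(\xi),b_t(\xi))$ taken
at label $\xi$, and gives an auxiliary variable the component $b$ taken at its
label. The number $\beta\cdot u^1$ is then the value of the literal in position
$\kappa$.

{\em Proof of (1) and (2).} For each $(j,{\bf z})$ fix a satisfying assignment that
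extends (\ref{strings}). Given a policy, let DM~1 play the assignment of
$(j_t,{\bf z}_t)$, with $a=0$ at auxiliary labels. Let DM~2 put all weight on a true
literal of its clause. Then $c=0$ on every path. The search branch reproduces
Problem~\ref{p2}, so the pay-off is $-S$. This proves (2).

By (\ref{ref}), every pay-off is at least $-1$. A centralized team knows the
branch. It attains $-1$ by playing $b=1$ in the search branch and a fixed
satisfying assignment in the audit branch. This proves (1).

{\em Proof of (3).} Put
\[
\delta=\int_0^1\E_0[\Lambda_tc_t\mid\text{audit}]\,dt,\qquad
q_t=\E_0[c_t\mid y,\text{audit}],\qquad Q=\int_0^1\E_0q_t\,dt .
\]
Write $c_t=(\Lambda_tc_t)^{1/2}(c_t/\Lambda_t)^{1/2}$. The Cauchy--Schwarz
inequality and (\ref{mom}) give
\begin{equation}
Q\leq(2e^{\gamma^2}\delta)^{1/2}.
\label{Q}
\end{equation}

Fix $(t,y)$ and round the value of each variable to its sign, breaking ties
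toward $+1$. Let $\nu$ be the fraction of listed clauses violated after rounding,
and let $\alpha=\frac12\la2-|a_t|-|b_t|\ra$. In a violated clause every literal had
value at most $0$ before rounding. In the tautology on ${\sf x}$, every literal has
value at most the absolute value of ${\sf x}$. Under $\Pp_0$ the clause and $\kappa$
are independent of $y$, and $w$ does not depend on $\kappa$. Hence
$q_t\geq(\nu+\alpha)/6$.

The circuit has at most $3|\Xi|$ inputs. By Theorem~\ref{pcpp}(2), some
$(j,{\bf z})$ satisfies
\begin{equation}
\la|a_t-\phi_j|+|b_t-g_{\bf z}|\ra\leq2\alpha+6\nu/c_0\leq36\,q_t/c_0 .
\label{close}
\end{equation}
Let $(j_t,{\bf z}_t)$ be the first minimizer of the left side in a fixed order. It
is a Borel function of $(a_t(\xi),b_t(\xi))_{\xi\in\Xi}$, so it defines an $n$-round
policy. Let $\tilde\Lambda$ be its density process and $S$ its score.

From now on, expectations and norms are taken under $\Pp_0$ conditioned on the
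search branch. By (\ref{close}),
\[
\E_0\int_0^1\big(|a_t-\phi_{j_t}|^2+|b_t-g_{{\bf z}_t}|^2\big)\,dt\leq72\,Q/c_0 .
\]
It\^o's isometry yields
$\|\log\Lambda_t-\log\tilde\Lambda_t\|_2\leq(\gamma+\gamma^2)(72Q/c_0)^{1/2}$. Also
\[
\big|\Lambda_t(1+b_t)-\tilde\Lambda_t(1+g_{{\bf z}_t})\big|
\leq2(\Lambda_t+\tilde\Lambda_t)\,|\log\Lambda_t-\log\tilde\Lambda_t|
+\tilde\Lambda_t\,|b_t-g_{{\bf z}_t}| .
\]
The Cauchy--Schwarz inequality, (\ref{mom}) and (\ref{Q}) now give
\[
J(u)=\frac K4\,\delta-\E_0\int_0^1\Lambda_t\,\frac{1+b_t}2\,dt
\ \geq\ \frac K4\,\delta-S-C_\gamma\,\delta^{1/4},
\]
where $C_\gamma$ depends only on $\gamma$. Choose $K$ so large that
$C_\gamma\delta^{1/4}-K\delta/4\leq\veps$ for all $\delta\geq0$. This choice does not
depend on the search problem.
\end{proof}

\section{Lower Bound for Feedback Information Structures}
\label{low}

\subsection{Probes Indexed by a Tree}

Let $m\geq3$ be odd. A {\em leaf} is a word $z\in\{\pm1\}^m$, and a {\em node} is a word
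$v$ of length $|v|<m$. Put $\chi_v(z)=z_{|v|+1}$ if $v$ is a prefix of $z$, and
$\chi_v(z)=0$ otherwise. The correlation between the majority of $m$ independent
fair signs and any one of them is
\[
\varkappa_m=\binom{m-1}{(m-1)/2}2^{-(m-1)},\qquad
(2m)^{-1/2}\leq\varkappa_m\leq m^{-1/2}.
\]

\begin{lemma}
\label{space}
There are a set $\Xi_0$ of $8m^3$ points and functions $\phi_v:\Xi_0\to\{\pm1\}$ such
that, with $r_z={\rm sign}\sum_v\chi_v(z)\phi_v$,
\begin{equation}
\la\phi_v\ra=\la r_z\ra=0,\qquad
|\la\phi_vr_z\ra-\varkappa_m\chi_v(z)|\leq1/m\qquad\text{for all }v,z .
\label{corr}
\end{equation}
For each $\xi\in\Xi_0$, the maps $v\mapsto\phi_v(\xi)$ and $z\mapsto r_z(\xi)$ have
circuits of size $m^{O(1)}$.
\end{lemma}

\begin{proof}
Prefix each node, written in bits, with a $1$ and pad it with leading zeros to
length $m$. This identifies the nodes with distinct elements of the field with
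$2^m$ elements. For a uniformly random polynomial $P$ of degree at most $m$ over
this field, let $\phi_v(P)=\pm1$ according to the first bit of $P(v)$.

Any $m+1$ of these signs are independent and fair. The sign $r_z(P)$ is a
majority over the $m$ prefixes of $z$, so
$\E[\phi_v(P)r_z(P)]=\varkappa_m\chi_v(z)$.

Draw $4m^3$ independent polynomials $P_i$. By Hoeffding's inequality, the
probability that some empirical correlation is off by more than $1/m$ is at most
$4^m\cdot2e^{-2m}<1$. Fix a sample for which none is. Let $\Xi_0$ consist of the
pairs $(i,\pm)$, and set $\phi_v(i,\pm)=\pm\phi_v(P_i)$. The symmetrization keeps the
correlations and makes the means vanish. The circuits evaluate fixed polynomials
and one majority.
\end{proof}

The next lemma limits what one round can reveal, however the time in that round
is divided among the probes.

\begin{lemma}
\label{gauss}
If $N_v$ are independent centered Gaussian variables with
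$\sum_v\E N_v^2\leq\tau$, then
\[
\E\max_z\Big|\sum_vN_v\la\phi_vr_z\ra\Big|\leq10\sqrt{\tau/m}.
\]
\end{lemma}

\begin{proof}
Number the leaves in lexicographic order. There are integers $l_v<l_v'<l_v''$ such
that $\chi_v$ equals $-1$ on $[l_v,l'_v)$, equals $1$ on $[l'_v,l''_v)$, and vanishes
elsewhere. That is,
\[
\chi_v(z)=-{\bf 1}\{l_v\leq z\}+2\cdot{\bf 1}\{l'_v\leq z\}-{\bf 1}\{l''_v\leq z\}.
\]
If the nodes are sorted by $l_v$, then $\sum_vN_v{\bf 1}\{l_v\leq z\}$ is a partial
sum of independent centered variables. By Doob's inequality, its maximal absolute
value has expectation at most $2\sqrt\tau$. The same holds for $l'_v$ and $l''_v$.
Therefore $\E\max_z|\sum_vN_v\chi_v(z)|\leq8\sqrt\tau$, and the main term in
(\ref{corr}) contributes at most $8\sqrt{\tau/m}$.

The error terms in (\ref{corr}) give $2^m$ centered Gaussian variables, each of
variance at most $\tau/m^2$. Their maximal absolute value has expectation at most
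$m^{-1}(2\tau\log2^{m+1})^{1/2}\leq2\sqrt{\tau/m}$.
\end{proof}

\subsection{A Search Problem That Requires Many Rounds}

Fix integers $\lambda\geq2$ and $n\geq2$, and set
\begin{equation}
\gamma=10\lambda^2,\qquad R=\lceil16\lambda^6e^{3\gamma^2}\rceil,\qquad
m=\text{the least odd integer}\geq100\gamma^2R^2n .
\label{par}
\end{equation}
Let $\Xi=\Xi_0^R$. The probes are $\phi_{\rho,v}(\xi)=\phi_v(\xi_\rho)$ for
$1\leq\rho\leq R$. A guess is indexed by $R$ leaves ${\bf z}=(z^1,\dots,z^R)$, and
\[
g_{\bf z}(\xi)=1\quad\Longleftrightarrow\quad
\sum_{\rho=1}^Rr_{z^\rho}(\xi_\rho)\geq\lambda\sqrt R .
\]

\begin{lemma}
\label{search}
For this search problem the following hold.
\begin{description}
\item[(1)] Some piecewise constant policy with $n'=\lambda^2Rm$ intervals has
$S\geq1-2\lambda^{-2}$.
\item[(2)] Every $n$-round policy has $S\leq5\lambda^{-2}$.
\end{description}
\end{lemma}

\begin{proof}
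(1) Let $\tau=1/n'$. For $\rho=1,\dots,R$ in turn, descend the tree from the root. At
node $v$, use the probe $(\rho,v)$ for time $\tau$, and append to $v$ the sign of the
increment of $y$. At time $Rm\tau=\lambda^{-2}$ this has produced leaves
$z^1,\dots,z^R$. Guess ${\bf z}$ from then on.

At each step, the appended sign multiplied by $\phi_v(\xi_\rho)$ equals
${\rm sign}(\gamma\tau+\phi_v(\xi_\rho)\Delta W^0)$. The factor $\phi_v(\xi_\rho)$ is
determined before the step. These $Rm$ products are therefore independent signs
with common mean $p=\Pp\{|N|\leq\sigma\}$, where $N$ is standard normal and
\[
\sigma=\gamma\sqrt\tau=10\lambda/\sqrt{Rm}\leq m^{-1/2}.
\]
Since $\sigma^2\leq1/3$, we have $2\sigma/3\leq p\leq\sigma$.

Each $r_{z^\rho}(\xi_\rho)$ is the majority of $m$ of these products, and different
$\rho$ use disjoint groups. As a function of $p$, the mean of such a majority
vanishes at $0$ and has derivative $m\varkappa_m(1-p^2)^{(m-1)/2}$. This derivative
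is at least $m\varkappa_m/2$ for $p^2\leq1/m$. Hence the mean is at least
\[
\frac{2\sigma}3\cdot\frac{\sqrt m}{2\sqrt2}\geq\frac{2\lambda}{\sqrt R}.
\]
By Chebyshev's inequality, the guess fails with probability at most
$\lambda^{-2}$. Thus $S\geq(1-\lambda^{-2})^2$.

(2) Fix $t$, and define
\[
Z_{\rho,v}=\int_0^t{\bf 1}\{j_s=(\rho,v)\}\,dy(s),\qquad
Y_\rho=\gamma\sum_vZ_{\rho,v}\,\phi_v,\qquad D_\rho=\la e^{Y_\rho}\ra-1 .
\]
Here $Y_\rho$ is a function on $\Xi_0$ with $\la Y_\rho\ra=0$. So
$D_\rho=\la e^{Y_\rho}-1-Y_\rho\ra$, the average of a nonnegative function. The
density process of the policy is
\[
\tilde\Lambda_t(\xi)=e^{-\gamma^2t/2}\prod_\rho e^{Y_\rho(\xi_\rho)}.
\]
Given the path of $y$ up to $t$, the coordinates $\xi_\rho$ are therefore
independent, with densities $e^{Y_\rho}/(1+D_\rho)$. Since $\la r_z\ra=0$, the
conditional mean of $r_z(\xi_\rho)$ is at most $|\la Y_\rho r_z\ra|+D_\rho$. For every
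${\bf z}$, the conditional mean of $\sum_\rho r_{z^\rho}(\xi_\rho)$ is thus at most
\[
U=\sum_\rho\max_z|\la Y_\rho r_z\ra|+\sum_\rho D_\rho .
\]

We estimate $U$ under $\Pp_0$. Conditionally on the path of $y$ up to $t_k$, the
schedule $s\mapsto j_s$ on $[t_k,t_{k+1})$ is deterministic. The contributions of
this round to the $Z_{\rho,v}$ are Wiener integrals over disjoint sets. They are
independent centered Gaussian variables of total variance at most $t_{k+1}-t_k$.
By Lemma~\ref{gauss} and (\ref{par}),
\begin{equation}
\E_0\sum_\rho\max_z|\la Y_\rho r_z\ra|
\leq\frac{10\gamma R}{\sqrt m}\sum_k\sqrt{t_{k+1}-t_k}
\leq10\gamma R\sqrt{n/m}\leq1 .
\label{rounds}
\end{equation}
Moreover,
$\sum_\rho D_\rho\leq\prod_\rho(1+D_\rho)=e^{\gamma^2t/2}\la\tilde\Lambda_t\ra$, and
$\la\tilde\Lambda_t\ra$ has mean $1$. Hence $\E_0U\leq2e^{\gamma^2/2}$.

Let $A=\{U>\lambda\sqrt R/2\}$. By (\ref{mom}), Markov's inequality and the choice of
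$R$,
\[
\Pp(A)\leq e^{\gamma^2/2}\,\Pp_0(A)^{1/2}
\leq\Big(\frac{4e^{3\gamma^2/2}}{\lambda\sqrt R}\Big)^{1/2}\leq\lambda^{-2}.
\]
Outside $A$, the sum defining any guess has conditional mean at most
$\lambda\sqrt R/2$ and conditional variance at most $R$. Its conditional success
probability is at most $4\lambda^{-2}$. Therefore
$\Pp\{g_{{\bf z}_t}(\xi)=1\}\leq5\lambda^{-2}$ for every $t$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[No uniform rate]
\label{main}
For every $\veps\in(0,\frac12)$ there are constants $\gamma,K,C$ such that the
following holds for the game (\ref{sys}), (\ref{pay}). For each $n\geq2$ there are a
law $\mu_n\in{\cal P}_K$ with at most $n^C$ atoms and an integer $n'\leq Cn$ for which
\[
\Jc=-1,\qquad\Jp_{n'}\leq-1+\veps,\qquad J_n\geq-\veps .
\]
In particular, under $\mu_n$ we have $\Jd_h-J^*\geq1-2\veps$ for all $h\geq1/n$.
\end{theorem}

\begin{proof}
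Choose an integer $\lambda$ with $10\lambda^{-2}\leq\veps$, and use the parameters
(\ref{par}). Then $\gamma$ and $R$ depend only on $\veps$, and $m=O(n)$. A pair
$((\rho,v),{\bf z})$ has a code of length at most $R+m+Rm\leq|\Xi|$.

By Lemma~\ref{space}, a circuit of size $|\Xi|\,(Rm)^{O(1)}$ can check the code,
recompute both tables in (\ref{strings}), and compare them with its input. Since
$|\Xi|=(8m^3)^R$, the description size is bounded by a power of $n$ whose exponent
depends only on $\veps$.

Apply Theorem~\ref{emu} with accuracy $\veps/2$. Lemmas~\ref{red}(1)
and~\ref{search} give $\Jp_{n'}\leq-1+2\lambda^{-2}$ and
$J_n\geq-5\lambda^{-2}-\veps/2$. The last assertion follows from Lemma~\ref{red}(2).
\end{proof}

\begin{remark}[Event-triggered updates]
Suppose the update times $t_k$ may be stopping times of $y$. At $t_k$ the team
adopts a plan for all of $[t_k,1]$, and follows it until $t_{k+1}$.
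Theorem~\ref{main} remains true for this larger class, with $n'\leq Cn^2$. Indeed,
the policy in Theorem~\ref{emu}(3) inherits the update times. Conditionally on the
past at $t_k$, the maximum in Lemma~\ref{gauss}, computed along the plan, is a
submartingale in time. By optional stopping, each round contributes at most
$10\gamma R/\sqrt m$ to (\ref{rounds}). It suffices to replace $n$ by $n^2$ in
(\ref{par}).
\end{remark}

\section{Upper Bound and Arbitrarily Slow Convergence}
\label{up}

We next show that the number of atoms in Theorem~\ref{main} must grow like a power
of $n$.

\begin{theorem}[Finitely many initial states]
\label{upper}
For all $\gamma,K$ there is $C'$ such that, for the game (\ref{sys}), (\ref{pay}) and
every law in ${\cal P}_K$ with $M$ atoms,
\[
\Jp_n-J^*\leq C'\sqrt M\,n^{-1/8},\qquad
\Jd_h-J^*\leq C'\sqrt M\,h^{1/9},\qquad n\geq1,\ 0<h\leq1 .
\]
For every law in ${\cal P}_K$, $\Jd_h\to J^*$ as $h\to0$.
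\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants depending only on $\gamma$ and $K$.

{\em An equivalent centralized problem.} Index the atoms by $\theta$, with masses
$p_\theta$. A {\em prescription} $\pi$ assigns an action to each value of $x^1(0)$ and
to each value of $x^2(0)$. Prescriptions form a compact set. Each determines the
action component $a^\pi_\theta\in[-1,1]$ and the cost $\ell^\pi_\theta\in[-K,K]$ at
every atom.

A reduced strategy is a process $\pi_t$ that is nonanticipative in $y$. By
(\ref{ref}), its pay-off is $\E_0\int_0^1L(\zeta(t),\pi_t)\,dt$, where
$\zeta(0)=0\in\R^M$ and
\[
d\zeta_\theta=\gamma a_\theta^{\pi_t}\,dy-\tfrac{\gamma^2}2(a_\theta^{\pi_t})^2\,dt,
\qquad L(\zeta,\pi)=\sum_\theta p_\theta e^{\zeta_\theta}\ell^\pi_\theta .
\]
Each $e^{\zeta_\theta}$ is a martingale. Put
$G(\zeta)=\sum_\theta p_\theta e^{\zeta_\theta}$, so that $\E_0G(\zeta(t))=1$.

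Let $\tau=1/n$, and let $\Delta^\pi$ be the increment of $\zeta$ over time $\tau$ under a
constant $\pi$. Define $V_n=0$ and
\[
V_k(\zeta)=\min_\pi\{\tau L(\zeta,\pi)+\E V_{k+1}(\zeta+\Delta^\pi)\}.
\]
Since $\E e^{\Delta^\pi_\theta}=1$, backward induction gives
\[
|V_k|\leq K(1-k\tau)G,\qquad
|V_k(\zeta)-V_k(\zeta')|\leq K(1-k\tau)\sum_\theta p_\theta
|e^{\zeta_\theta}-e^{\zeta'_\theta}| .
\]
The expression being minimized is continuous, so Borel minimizers exist. They
define a piecewise constant strategy, and hence $\Jp_n\leq V_0(0)$.

{\em Smoothing.} For $0<\eta\leq1$ and $N$ standard normal in $\R^M$, let
$U_k(\zeta)=\E V_k(\zeta+\eta N-\frac{\eta^2}2{\bf 1})$. This averaging leaves $L$
unchanged. Therefore
\begin{equation}
U_k(\zeta)\leq\tau L(\zeta,\pi)+\E U_{k+1}(\zeta+\Delta^\pi)\ \text{ for all }\pi,
\qquad|U_0(0)-V_0(0)|\leq2K\eta .
\label{dp}
\end{equation}
Differentiate the Gaussian density, and use $|V_k|\leq KG$ with the
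Cauchy--Schwarz inequality. This shows that derivatives of $U_k$ of order at most
three, in directions from $[-1,1]^M$, are bounded by $CM^{3/2}\eta^{-3}G$.

Fix $k$ and set
\[
F^\pi=\tfrac{\gamma^2}2\big(\partial_{a^\pi}^2-\partial_{(a^\pi)^2}\big)U_{k+1}
+L(\cdot,\pi),
\]
where $(a^\pi)^2$ is the coordinatewise square. Integration along a segment gives
\[
|F^\pi(\zeta')-F^\pi(\zeta)|
\leq CM^{3/2}\eta^{-3}G(\zeta)\big(e^{|\zeta'-\zeta|_\infty}-1\big).
\]
Under any strategy, the increment $\Delta$ of $\zeta$ over a time at most $\tau$
satisfies $\E(e^{|\Delta_\theta|}-1)^2\leq C\tau$, conditionally on the past. Summing
over $\theta$ gives $\E(e^{|\Delta|_\infty}-1)\leq C\sqrt{M\tau}$.

Condition on the past at time $k\tau$, and write $\zeta=\zeta(k\tau)$. It\^o's formula
yields
\[
\E_0\Big[\int_{k\tau}^{(k+1)\tau}L\,dt+U_{k+1}(\zeta((k+1)\tau))\Big]
\geq U_{k+1}(\zeta)+\tau\min_\pi F^\pi(\zeta)-CM^2\eta^{-3}\tau^{3/2}G(\zeta).
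\]
The same expansion for a constant minimizing $\pi$, together with (\ref{dp}),
yields
\[
U_k(\zeta)\leq U_{k+1}(\zeta)+\tau\min_\pi F^\pi(\zeta)
+CM^2\eta^{-3}\tau^{3/2}G(\zeta).
\]
Combine these, take expectations and sum over $k$. Every reduced strategy has
pay-off at least $U_0(0)-CM^2\eta^{-3}n^{-1/2}$. Thus
\[
\Jp_n-J^*\leq2K\eta+CM^2\eta^{-3}n^{-1/2}.
\]
Take $\eta=\sqrt M\,n^{-1/8}$. If this exceeds $1$, use $\Jp_n-J^*\leq2K$ instead. The
bound for the delay follows from Lemma~\ref{red}(3) with
$n=\lceil h^{-8/9}\rceil$.

Finally, by (\ref{ref}), the pay-off of every strategy is $2K$-Lipschitz in the
initial law for the total variation distance. Finitely supported laws are dense in
${\cal P}_K$ for that distance, which gives the last assertion.
\end{proof}

\begin{corollary}
\label{slow}
Let $\gamma,K,C$ be the constants of Theorem~\ref{main} for $\veps=\frac14$.
\begin{description}
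\item[(1)] Let $h_M$ be the supremum of the $h\in(0,1]$ such that
$\Jd_h-J^*\leq\frac14$ for all laws in ${\cal P}_K$ with at most $M$ atoms. There is
$c>0$ such that, for all large $M$,
\[
cM^{-9/2}\leq h_M\leq2M^{-1/C}.
\]
\item[(2)] Let $\vartheta(h)\to0$ as $h\downarrow0$. There is one law in ${\cal P}_K$
under which $\Jd_h-J^*\to0$, but $\Jd_h-J^*\geq\vartheta(h)$ for all small $h$.
\end{description}
\end{corollary}

\begin{proof}
(1) Use Theorem~\ref{upper}, and Theorem~\ref{main} with
$n=\lfloor M^{1/C}\rfloor$.

(2) Choose $2\leq n_1<n_2<\cdots$ with $\vartheta(h)\leq2^{-k-2}$ for $h<1/n_k$. Let
$\mu=\sum_{k\geq1}2^{-k}\mu_{n_k}$, using disjoint sets of labels for different $k$.
Both DMs then know $k$ at time $0$. So $\Jd_h-J^*$ is the weighted sum of the
nonnegative losses of the components. If $1/n_{k+1}\leq h<1/n_k$, component $k+1$
alone contributes at least $2^{-k-1}\cdot\frac12\geq\vartheta(h)$. Convergence to zero
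is part of Theorem~\ref{upper}.
\end{proof}

\section{Nonanticipative Information Structures}
\label{nonant}

Consider now the general system of \cite{ca}, with any number of DMs:
\[
dx=f(t,x,u_t)\,dt+\sigma(t,x,u_t)\,dW,\qquad
J(u)=\E\Big\{\int_0^1\ell(t,x(t),u_t)\,dt+\varphi(x(1))\Big\}.
\]
Here $u^i$ is progressively measurable for a fixed filtration $\{{\cal G}^i_t\}$
contained in the one generated by $x(0)$ and $W$. The delay $h$ replaces
${\cal G}^i_t$ by ${\cal G}^i_{(t-h)^+}$. With $n$ rounds, it is replaced by
${\cal G}^i_{t_k}$ on $[t_k,t_{k+1})$.

\begin{assumptions}
\label{lip}
The initial state has a finite second moment. For some constant $K_1$:
\begin{description}
\item[(A1)] $f,\sigma,\ell$ are Borel and bounded by $K_1$;
\item[(A2)] each $g\in\{f,\sigma,\ell\}$ satisfies
$|g(t,x,u)-g(s,x',u)|\leq K_1(|t-s|^{1/2}+|x-x'|)$;
\item[(A3)] $\varphi$ is $K_1$-Lipschitz.
\end{description}
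\end{assumptions}

\begin{theorem}[Uncontrolled versus controlled diffusion]
\label{nis}
\
\begin{description}
\item[(I)] Suppose Assumptions~\ref{lip} hold and $\sigma$ does not depend on $u$.
Then $\Jd_h-J^*\leq C\sqrt h$ for $0<h\leq1$. The constant $C$ does not depend on
the initial law, the filtrations or the number of DMs.
\item[(II)] There is a two-person system satisfying Assumptions~\ref{lip}, with
controlled diffusion, scalar $W$ and
${\cal G}^i_t=\sigma\{x^i(0),W(s):s\leq t\}$, that has the following properties. For
each $n\geq2$, some initial law with at most $n^{O(1)}$ atoms gives
$\Jd_{1/n}-J^*\geq J_n-J^*\geq\frac12$. For each $\vartheta(h)\to0$, some countably
supported initial law gives $\Jd_h-J^*\geq\vartheta(h)$ for all small $h$. All these
laws are supported in one bounded set.
\end{description}
\end{theorem}

\begin{proof}
(I) This is the elementary time shift. Given $u$ with trajectory $x$, let
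$\tilde u_t=u_{t-h}$ for $t\geq h$, and let $\tilde u$ be a fixed action before time
$h$. Then $\tilde u$ has delay $h$. For $g\in\{f,\ell\}$ put
\[
\Gamma_g(t)=\int_0^t\big(g(s,x(s),\tilde u_s)-g(s,x(s),u_s)\big)\,ds .
\]
A change of the time variable gives
\[
|\Gamma_g(t)|\leq2K_1h+K_1\int_0^{1-h}\big(\sqrt h+|x(s+h)-x(s)|\big)\,ds ,
\]
so $\|\Gamma_g(t)\|_2\leq C\sqrt h$. Let $\tilde x$ be the trajectory of $\tilde u$. Since
$\sigma$ is uncontrolled,
\[
\E|\tilde x(t)-x(t)|^2\leq3\,\E|\Gamma_f(t)|^2+C\int_0^t\E|\tilde x(s)-x(s)|^2\,ds .
\]
Gronwall's inequality gives $\sup_t\|\tilde x(t)-x(t)\|_2\leq C\sqrt h$. With the bound
on $\Gamma_\ell(1)$, this gives $|J(\tilde u)-J(u)|\leq C\sqrt h$.

(II) Take $\gamma$, $K$ and $\mu_n$ from Theorem~\ref{main} with $\veps=\frac18$. Let
$A=16Ke^{\gamma^2}$ and $\psi(r)=\min\{r^+,A\}$. The state is $(x^1,x^2,B,X)$. Its
first three components are constant in time, with the joint law that
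$(x^1(0),x^2(0),B(0))$ has under $\mu_n$, and
\[
dX=\gamma\,\psi(X)\,a_t\,dW,\qquad X(0)=1 .
\]
The running cost is $\psi(X)$ times the function $\ell$ of (\ref{pay}), with the
entries of $B$ truncated to $[-K,K]$. The terminal cost is zero.
Assumptions~\ref{lip} hold.

Identify $W$ with $y$ under $\Pp_0$. Up to null sets, the strategies of this system
are the reduced strategies of Section~\ref{form}, and the restricted classes
correspond. We have $\psi(X)=\Lambda$ on $[0,1]$ outside the event
$E=\{\sup_t\Lambda_t\geq A\}$. By (\ref{mom}) and Doob's inequality,
$\Pp_0(E)\leq e^{\gamma^2}/A^2$. So the pay-off of any strategy differs from
(\ref{ref}) by at most
\[
K\sup_t\E_0[(\Lambda_t+A){\bf 1}_E]\leq2Ke^{\gamma^2}/A=\tfrac18 .
\]
Theorem~\ref{main} gives $J_n-J^*\geq1-\frac28-\frac28=\frac12$. The mixture in the
proof of Corollary~\ref{slow}(2) gives the remaining assertion.
\end{proof}

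The system in (II) satisfies the hypotheses of \cite{jpr}. With full information
its loss from $n$ updates is therefore $O(n^{-1/4})$, uniformly in the initial law.
The absence of a rate is caused by the information structure.

\section{Conclusions and Future Work}

The approximation of feedback strategies by delayed or sampled ones, as used in
\cite{ca}, admits no rate under the hypotheses of that paper. This holds already
for two DMs and linear dynamics with additive noise. In that system the worst-case
tolerable delay lies between two negative powers of the number of initial states.
For nonanticipative information, under Assumptions~\ref{lip}, a uniform rate holds
when the diffusion is uncontrolled and can fail when it is controlled. The
following questions are not settled here.

\begin{description}
\item[(F1)] The exponents in Corollary~\ref{slow}(1) are far apart, and the constants
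in (\ref{par}) are very large. The true exponent is unknown to us.
\item[(F2)] The audit relies on strongly correlated initial states. Our lower bounds
say nothing about independent or Gaussian initial states.
\item[(F3)] The cost (\ref{pay}) is affine in each action but not jointly convex. It
remains to decide whether joint convexity restores a uniform rate when signalling
is possible.
\end{description}

\end{document}
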